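# Optimal visibility and copy complexity for single-copy learning of noisy stabilizers

Claude

*Autonomous unpublished manuscript*

## Abstract

Schubr's polynomial-time learner for noisy stabilizer states must be handed a Clifford frame in which many target stabilizers are diagonal, or *visible*. We ask how much visibility a learner can earn from its own measurements before it has paid for learning. For white noise of retained weight $\mu$ we determine the answer. Among all adaptive single-copy protocols using $o(n)$ copies, with arbitrary measurements and unlimited computation, the optimal mean number of visible nonidentity stabilizers is $1/(1-2\mu^2)$ for $\mu<1/\sqrt2$, once events of vanishing probability are disregarded. For $\mu\ge1/\sqrt2$ it is unbounded. The walk of Bittel, Eisert, Gong, Mele and Schatzki attains the optimum. Below the threshold the bound persists up to a small multiple of $n/\mu^2$ copies, and it covers all correlated diagonal noise whose nonidentity stabilizer expectations have modulus at most $\mu$. As a consequence, learning under a positive spectral floor $\mu_0$ takes $\Theta(n/\mu_0^2)$ single copies. Two-copy measurements need only $\Theta(n/\mu_0)$ when $\mu_0\ge n^{-1/4}$, so noise restores an advantage that adaptivity removes for pure states. The new step is a closed update rule for two statistics of the learner's posterior.

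**Keywords.** stabilizer states; adaptive measurements; copy complexity; correlated noise; matrix martingales.
**2020 Mathematics Subject Classification.** 81P68, 68Q32, 60G42.

## 1 Models and main results

Two features of a learner's posterior feed each other. One is the top eigenvalue of its mean state. The other is the number of stabilizers it expects to see in its best frame. We show that one pass around this loop multiplies by at most $2\mu^2$, whatever is measured, where $\mu$ bounds the Pauli signal. If $2\mu^2<1$ the loop stays bounded, and each copy carries only $O(\mu^2)$ information.

The question comes from the two learners of Schubr [1]. The first extracts stabilizers one at a time, by solving noisy-parity problems in random frames. The second runs in polynomial time, but needs a supplied list containing a frame in which a linear number of independent stabilizers is visible. Near a pure state no list is needed: the walk of Bittel et al. [2] raises visibility at two copies per step, long before it knows any stabilizer. Can some other protocol do this under heavy noise, and so bypass the noisy-parity stage?

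Put $d=2^n$. Let $S\le\mathbb F_2^{2n}$ be the Lagrangian of Pauli labels of an unknown stabilizer state $|s_0\rangle$, and let $|s_z\rangle$, $z\in\mathbb F_2^n$, be its joint eigenbasis. For $v\in S$, let $G_v$ be the signed Pauli operator that fixes $|s_0\rangle$. The inputs and their spectra are

$$\rho=\sum_z p_z|s_z\rangle\langle s_z|,\qquad f(v)=\operatorname{Tr}(\rho G_v). \tag{1}$$

We say that $\rho$ has *floor* $\mu_0$ if $f(v)\ge\mu_0$ for all $v\ne0$. This is the promise of [1]. It has *ceiling* $\mu$ if $|f(v)|\le\mu$ for all $v\ne0$. White noise of weight $\mu$, namely $\mu|s_0\rangle\langle s_0|+(1-\mu)I/d$, has both floor and ceiling $\mu$.

A *frame* is a Lagrangian $L$, that is, the set of labels diagonalized by one Clifford measurement. It shows

$$N(L)=|S\cap L|-1$$

nonidentity stabilizers. A *single-copy protocol* applies an arbitrary finite POVM to each copy, chosen from earlier outcomes and private randomness. It has unlimited computation and keeps no quantum memory between copies. An input is *scrambled* if all its copies are conjugated by the same hidden, uniformly random Clifford unitary. Then $S$ denotes the conjugated Lagrangian. In our lower bounds the protocol may know the weights $p_z$.

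**Theorem 1.1 (Visibility bound).** *Fix $\mu_1<1/\sqrt2$ and $\eta\in(0,1)$. There are $\kappa>0$ and $n_0$ such that the following holds for all $n\ge n_0$ and $0<\mu\le\mu_1$. Run any single-copy protocol on $m\le\kappa n/\mu^2$ copies of a scrambled input (1) with ceiling $\mu$.*

*(a) There is an event $\mathcal G$ of probability at least $1-\eta$ such that every frame $L$ computed from the transcript satisfies*

$$\mathbb E[\mathbf 1_{\mathcal G}N(L)]\le\frac1{1-2\mu^2}+\eta. \tag{2}$$

*(b) The transcript is within total variation distance $\eta$ of the transcript for the input $I/d$.*

*(c) A nonzero label computed from the transcript lies in $S$ with probability at most $\eta$.*

A fixed frame already has $\mathbb E N(L)=(d-1)/(d+1)$. For small $\mu$, then, the entire budget of $\kappa n/\mu^2$ copies barely improves on a blind guess.

The constant in (2) is exact. For scrambled white noise of fixed weight $\mu\in(0,1]$, define

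$$\mathcal M(\mu)=\sup\ \lim_{T\to\infty}\ \limsup_{n\to\infty}\ \mathbb E\min\{N(L),T\}.$$

The supremum is over sequences of single-copy protocols that use $o(n)$ copies and output a frame $L$. The cutoff $T$ removes the influence of events of vanishing probability.

**Theorem 1.2 (Exact optimum).**

$$\mathcal M(\mu)=\begin{cases}1/(1-2\mu^2),&\mu<1/\sqrt2,\\ \infty,&\mu\ge1/\sqrt2.\end{cases}$$

*In both cases the walk of [2], run for $t$ rounds, approaches this value as $t\to\infty$.*

Theorem 1.1 also determines what the floor costs. By copy complexity we mean the least number of copies that identifies $|s_0\rangle$ with probability at least $2/3$ on every input (1) with a supplied floor $\mu_0$. Rejected copies are counted.

**Theorem 1.3 (Cost of the floor).** *The following hold for all sufficiently large $n$ and all $\mu_0\in(0,1]$, with absolute constants.*

*(a) The single-copy complexity is $\Theta(n/\mu_0^2)$.*

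*(b) Collective measurements need $\Omega(n/\mu_0)$ copies. Measurements on at most two copies at a time succeed with $O(n/\mu_0+\mu_0^{-4}\log(2/\mu_0))$ copies, in time polynomial in $n$ and $1/\mu_0$. For $\mu_0\ge n^{-1/4}$, both complexities are therefore $\Theta(n/\mu_0)$.*

The last range contains all floors treated in [1, Theorem 1.1], for large $n$. At $\mu_0=n^{-1/4}$ the single-copy and two-copy costs have orders $n^{3/2}$ and $n^{5/4}$.

The second model of [1] has a code background. Let $C\le S$ have codimension $g$, let $\Pi_C=|C|^{-1}\sum_{v\in C}G_v$, and put

$$\rho=c|s_0\rangle\langle s_0|+(1-c)\Pi_C/2^g. \tag{3}$$

Here $f=1$ on $C$, so Theorem 1.1 does not apply directly.

**Corollary 1.4 (Frame lists for a code background).** *Fix $\mu_1<1/\sqrt2$ and $\eta\in(0,1)$. There is $\kappa>0$ such that the following holds for all sufficiently large $n$ and all $0<c\le\mu_1$. Suppose a single-copy protocol uses at most $\kappa\min\{n/c^2,2^g\}$ copies of a scrambled input (3) and outputs $M$ frames. For every $k\ge1$, the probability that one of them has $\dim(S\cap L)\ge k$ is at most $\eta+O_{\mu_1}(M2^{-k})$.*

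The promise in [1, Theorem 1.2] is a polynomial-size list containing a frame with $\dim(S\cap L)-\dim(C\cap L)\ge\beta n$. It forces $g\ge\beta n$. For fixed $c\le\mu_1$, earning such a list thus takes $\Omega(n/c^2)$ copies. By Theorem 1.3 that many copies already suffice to learn the target.

### 1.1 Relationship to earlier work

For pure stabilizer states, Bell sampling learns with $O(n)$ copies [3], nonadaptive single-copy learning needs $\Omega(n^2)$ [4, 5], and adaptive single-copy learning needs only $O(n)$ [2]. The last result tolerates fidelity above $\sqrt{2/3}$. As reported in [1], that threshold is sharp for the particular update of [2]; see [6]. Our bounds concern every update and every measurement.

The closest lower bounds are those of Hinsche and Helsen [7], who proved $\Omega(\sqrt n)$ for single-copy stabilizer testing, and of Arunachalam and Schatzki [5], who proved that $\Omega(n)$ adaptively measured copies are needed to distinguish random quadratic phase states from $I/d$. Revealing which copies are noisy turns the latter into $\Omega(n/\mu)$ for white noise. Counting information gives the same order for learning. Neither argument can go further, because $O(n/\mu)$ copies suffice once the noisy ones are marked, and also suffice for collective measurements in the range of Theorem 1.3(b). We know of no earlier adaptive bound of order $n/\mu^2$, and of no earlier optimization of visibility over all protocols. Cho and Kim [8] prove an $\Omega(2^t)$ bound for stabilizer groups of corank $t$, which is analogous to the term $2^g$ in Corollary 1.4. The noise-robust learners of [9, 10] use Bell measurements.

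Likelihood-ratio methods for adaptive single-copy measurements were developed in [11], and in martingale form in [12]. Stopping a learner once its posterior has large second moment is an idea used by Raz [13]. The self-duality of squared Pauli expectations appears in [14]. What we add is the closed update of Section 3 and the stability argument of Section 4. The upper bounds in Theorem 1.3 only assemble known tools: the filtering of [1, 15], the Bell procedures of [3, 16], and the learner of [2].

## 2 Measurements and external inputs

Let $W_v$ be Hermitian Pauli operators with $W_0=I$, and write $W_uW_v=\omega(u,v)W_vW_u$. Orthogonal complements of labels are symplectic. We write $\|\cdot\|_\infty$ and $\|\cdot\|_F$ for the operator and Frobenius norms. A pure state is identified with its projector $\psi$, and $\psi(v)=\operatorname{Tr}(\psi W_v)$.

Refining a POVM loses no information, so we assume that all effects have rank one. On input $I/d$, an outcome is then a random pure state with $\mathbb E\psi=I/d$. We call such a random state a *resolution*. On input $\rho$, the outcome has density $d\operatorname{Tr}(\rho\psi)$ with respect to that law.

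**Lemma 2.1 (Pauli coordinates).** *For a resolution $\psi$ and vectors $\gamma_v$ in a Hilbert space,*

$$\mathbb E\Big\|\sum_{v\ne0}\psi(v)\gamma_v\Big\|^2\le\sum_{v\ne0}\|\gamma_v\|^2. \tag{4}$$

*For every pure state $\phi$ and every label $v$,*

$$\sum_w\phi(w)^2=d,\qquad \phi(v)^2=\frac1d\sum_w\omega(v,w)\phi(w)^2. \tag{5}$$

*Proof.* For scalar coefficients put $B=\sum\gamma_vW_v$. Then $|\operatorname{Tr}(B\psi)|^2\le\operatorname{Tr}(B^\dagger B\psi)$, and the right side has mean $\sum|\gamma_v|^2$. Summing over coordinates gives (4). For (5), expand $\phi(v)^2=\operatorname{Tr}(\phi W_v\phi W_v)$ in the Pauli basis. The first identity is the case $v=0$. □

**Proposition 2.2 (Matrix Freedman inequality [17, Theorem 3.1]).** *Let $X_j$ be Hermitian $r\times r$ martingale differences. Suppose that, almost surely, $\lambda_{\max}(X_j)\le R$ for all $j$ and $\|\sum_j\mathbb E_{j-1}X_j^2\|_\infty\le\nu$. Then, for $t>0$,*

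$$\mathbb P\Big(\max_j\lambda_{\max}\Big(\sum_{i\le j}X_i\Big)\ge t\Big)\le r\Big(\frac{e\nu}{Rt}\Big)^{t/R}.$$

This follows from the Bennett form in [17] and the inequality $(1+u)\ln(1+u)-u\ge u\ln(u/e)$.

**Proposition 2.3 (High-fidelity learner [2, Theorem III.1]).** *If an $n$-qubit state has fidelity at least $0.9$ with some stabilizer state, then $O(n)$ single-copy Clifford measurements and polynomial time return, with probability at least $0.95$, a stabilizer state whose fidelity is within $0.1$ of the optimum.*

## 3 Two posterior statistics with a closed update

Let $n\ge3$. Fix an input with ceiling $\mu$, let $U$ be a uniform Clifford unitary, and put $\rho_U=U\rho U^\dagger$. For $v\ne0$ define the following functions of $U$:

$$\sigma_v=\mathbf 1[v\in S],\qquad x_v=\operatorname{Tr}(\rho_UW_v),\qquad \Delta=d\rho_U-I=\sum_{v\ne0}x_vW_v.$$

Then $|x_v|\le\mu\sigma_v$ and $\Delta\succeq-I$. Write $\langle\cdot\rangle$ for the average over $U$, so that $\langle\sigma_v\rangle=1/(d+1)$. For a real function $h$ of $U$, put $\|h\|=\langle h^2\rangle^{1/2}$. Our two statistics are

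$$A[h]=\langle\Delta h\rangle,\qquad \Lambda[h]=\max_{\phi\text{ pure}}\ \sum_{v\ne0}\phi(v)^2\langle\sigma_vh\rangle.$$

When $h$ is a posterior density, $(I+A[h])/d$ is the posterior mean state. Taking $\phi$ to be a stabilizer state with Lagrangian $L$ shows that $\Lambda[h]\ge\langle N(L)h\rangle$.

We repeatedly use the following duality. If $\|\sum\gamma_iy_i\|^2\le\beta\sum\gamma_i^2$ for all real $\gamma_i$, then

$$\sum_i\langle y_ih\rangle^2\le\beta\|h\|^2. \tag{6}$$

To see this, take $\gamma_i=\langle y_ih\rangle$ and apply Cauchy–Schwarz.

**Lemma 3.1 (Symplectic covariance).** *Let $k\ge2$, and let $y$ be a random function from $\mathbb F_2^{2k}\setminus0$ to $[-1,1]$. Suppose that its law is invariant under the symplectic group and that its support always lies in a Lagrangian. If $\bar y$ is the average of its values, then for all real $\gamma_v$,*

$$\mathbb E\Big(\sum_v\gamma_v(y_v-\bar y)\Big)^2\le2^{1-k}\sum_v\gamma_v^2.$$

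*Proof.* Subtracting the average of $\gamma$ leaves the left side unchanged and does not increase the right side. So assume $\sum\gamma_v=0$ and omit $\bar y$.

Put $q=2^k$. The symplectic group is transitive on nonzero labels and on ordered pairs of distinct commuting nonzero labels. Hence $\mathbb Ey_v^2=a$, and $\mathbb Ey_uy_v=b$ on such pairs, for constants $a$ and $b$. Counting labels and pairs in a Lagrangian gives

$$0\le a\le\frac1{q+1},\qquad |b|\le\frac{(q-1)(q-2)}{(q^2-1)(q^2/2-2)}=\frac2{(q+1)(q+2)}.$$

Anticommuting pairs contribute zero. The Gram matrix is therefore $(a-b)I+\frac b2(\mathbf 1\mathbf 1^T+\Omega)$, where $\Omega=(\omega(u,v))$. The matrix $\Omega$ is a submatrix of a Hadamard matrix of order $q^2$, so its norm is at most $q$. On vectors of sum zero, the quadratic form is thus at most $a+|b|(q+2)/2\le2/q$ times the squared length. □

The next lemma reduces the higher moments that we need to simpler ones. Its errors depend on $h$ only through $\|h\|$.

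**Lemma 3.2 (Moment closure).** *For real $h$ put $a_v=\langle x_vh\rangle$ and $Q_v=\langle x_v^2h\rangle$, and let $\bar Q$ be the average of the $Q_v$. All labels below are nonzero. Then*

$$\sum_va_v^2\le\frac{\mu^2\|h\|^2}d,\qquad |\bar Q|\le\frac{\mu^2\|h\|}d,\qquad \sum_v(Q_v-\bar Q)^2\le\frac{2\mu^4\|h\|^2}d. \tag{7}$$

*For all $u,v$,*

$$\langle\sigma_vx_uh\rangle=\frac{d\,\delta_{uv}+1+\omega(u,v)}{d+2}\,a_u+r(v,u),\qquad \sum_{u,v}r(v,u)^2\le\frac{8\mu^2\|h\|^2}{d^2}. \tag{8}$$

*There is a traceless Hermitian $B$ with $\|B\|_F\le\mu^2\|h\|$ such that, for $u\ne v$,*

$$\langle x_ux_vh\rangle=\frac{\operatorname{Tr}\big(B(W_uW_v+W_vW_u)\big)}{d^2-4}+r'(u,v),\qquad \sum_{u\ne v}r'(u,v)^2\le\frac{8\mu^4\|h\|^2}{d^2}. \tag{9}$$

*Proof.* Say that a function of $U$ has *character* $w$ if the substitution $U\mapsto W_tU$ multiplies it by $\omega(t,w)$ for every $t$. Functions with different characters are orthogonal. The function $x_v$ has character $v$ and squared norm at most $\mu^2/d$, so (6) gives the first bound in (7). The second follows from $\sum_vx_v^2\le\mu^2(d-1)$. For the third, apply Lemma 3.1 and (6) to $y_v=x_v^2/\mu^2$.

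Next fix $w\ne0$, and let $\mathcal N_w=w^\perp\setminus\{0,w\}$, a set of size $(d^2-4)/2$. On $\mathcal N_w$ consider either of the functions

$$y^w_v=\sigma_vx_w/\mu\qquad\text{or}\qquad y^w_v=\operatorname{Tr}(\rho_UW_v)\operatorname{Tr}(\rho_UW_vW_w)/\mu^2. \tag{10}$$

Each has character $w$, is bounded by one, and vanishes unless $v,w\in S$. Each is also unchanged by $v\mapsto v+w$. It therefore descends to the nonzero elements of the symplectic space $w^\perp/\{0,w\}$, which has dimension $2(n-1)$.

Conditional on $w\in S$, this function satisfies the hypotheses of Lemma 3.1. Its support lies in the Lagrangian $S/\{0,w\}$. Every symplectic map of the quotient is induced by a Clifford unitary $V$ commuting with $W_w$: in coordinates where $W_w=Z_1$, let $V$ act on the other qubits. The substitution $U\mapsto VU$ preserves the conditional law and permutes the values (10). In the second function, any sign acquired by $W_v$ occurs twice and cancels.

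The conditioning event has probability $1/(d+1)$, and Lemma 3.1 contributes the factor $4/d$. Different $w$ give orthogonal functions, and each quotient element has two representatives in $\mathcal N_w$. Hence (6) gives

$$\sum_{w\ne0}\ \sum_{v\in\mathcal N_w}\big\langle(y_v^w-\bar y^w)h\big\rangle^2\le\frac{8\|h\|^2}{d^2}. \tag{11}$$

For the first function in (10), $S$ contains $d-2$ elements of $\mathcal N_w$ whenever $x_w\ne0$. So $\mu\bar y^w=2x_w/(d+2)$, and (11) with $w=u$ gives (8) on distinct commuting pairs. For $u=v$ and for anticommuting pairs, (8) holds with $r=0$.

For the second function, expanding $\Delta^2$ gives

$$\mu^2\bar y^w=\frac2{d^2-4}\cdot\frac{\operatorname{Tr}(\Delta^2W_w)}d.$$

Let $B$ be the traceless part of $\langle\Delta^2h\rangle/d$. If $u\ne v$ commute, write $W_uW_v=\pm W_w$ with $w=u+v$. Then $x_ux_v=\pm\mu^2y^w_v$ with the same sign, so (11) gives (9) on commuting pairs. On anticommuting pairs (9) holds with $r'=0$.

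Finally, for $w\ne0$ the coefficient of $W_w$ in $\Delta^2/d$ has character $w$ and modulus at most $\mu^2\sigma_w$. By (6), the squared Pauli coefficients of $B$ sum to at most $\mu^4\|h\|^2/d$. This is the stated Frobenius bound. □

An outcome $\psi$ multiplies the likelihood by $1+Y$, where $Y=\operatorname{Tr}(\Delta\psi)$. It therefore adds $hY$ to a weight $h$.

**Lemma 3.3 (One measurement).** *Let $h\ge0$, let $\psi$ be a resolution, and put $\delta=\mu^2\|h\|^2/d$. There are random Hermitian matrices $J,H$ and real random variables $b(w),\xi(v)$, all of mean zero, with the following properties.*

*(i) We have $A[hY]=J+H$, where*

$$\|J\|_\infty\le\mu^2\Lambda[h],\qquad \|\mathbb EJ^2\|_\infty\le6\mu^2\delta,\qquad \mathbb E\|H\|_F^2\le25\mu^2\delta.$$

*(ii) For every pure $\phi$,*

$$\sum_{v\ne0}\phi(v)^2\langle\sigma_vhY\rangle=\frac2{d+2}\sum_w\phi(w)^2b(w)+\frac{d-2}{d+2}\,b(0)+\sum_{v\ne0}\phi(v)^2\xi(v). \tag{12}$$

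*Moreover $b(0)=\langle hY\rangle$, and*

$$b(w)\le\lambda_{\max}(A[h]),\qquad \mathbb E\,b(w)^2\le\delta,\qquad d\,\mathbb E\sum_{v\ne0}\xi(v)^2\le8\delta.$$

*(iii) We have $\langle h\,\mathbb EY^2\rangle\le\mu^2\big(\Lambda[h]+5\|h\|/\sqrt d\big)$.*

*Proof.* Every variable defined below is linear in the $\psi(v)$ with $v\ne0$, and so has mean zero.

(i) We have $A[hY]=\sum_{u,v\ne0}\langle x_ux_vh\rangle\psi(v)W_u$. Let $J=\sum_vQ_v\psi(v)W_v$ be the part with $u=v$, and let $H$ be the rest. Since $0\le Q_v\le\mu^2\langle\sigma_vh\rangle$, every pure $\phi$ satisfies

$$|\operatorname{Tr}(J\phi)|\le\mu^2\sum_{v\ne0}\langle\sigma_vh\rangle\,\frac{\psi(v)^2+\phi(v)^2}2\le\mu^2\Lambda[h].$$

Put $\psi^\circ=\psi-I/d$. Then $J=d\bar Q\psi^\circ+\sum_v(Q_v-\bar Q)\psi(v)W_v$. For a unit vector $\zeta$ we have $\mathbb E\|\psi^\circ\zeta\|^2\le1/d$. Applying (4) to the vectors $(Q_v-\bar Q)W_v\zeta$ and using (7) gives

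$$\mathbb E\|J\zeta\|^2\le(1+\sqrt2)^2\mu^2\delta\le6\mu^2\delta.$$

The main term of (9) vanishes for $u=v$, because $B$ is traceless. Therefore $H$ is the sum of

$$\text{the traceless part of }\ \frac{d^2}{d^2-4}(B\psi^\circ+\psi^\circ B)\qquad\text{and}\qquad\sum_{u\ne v}r'(u,v)\psi(v)W_u.$$

Now $\mathbb E\|B\psi^\circ\|_F^2\le\|B\|_F^2/d\le\mu^2\delta$. By (4), the second matrix has mean squared Frobenius norm at most $d\sum r'^2\le8\mu^2\delta$. For $d\ge8$ we conclude that $\mathbb E\|H\|_F^2\le(32/15+\sqrt8)^2\mu^2\delta\le25\mu^2\delta$.

(ii) Define

$$b(w)=\sum_{u\ne0}\omega(u,w)a_u\psi(u)=\operatorname{Tr}(W_wA[h]W_w\psi),\qquad \xi(v)=\sum_{u\ne0}r(v,u)\psi(u).$$

The trace formula gives the value of $b(0)$ and the eigenvalue bound. The second moments follow from (4), (7) and (8). By (8),

$$\langle\sigma_vhY\rangle=\frac{d\,a_v\psi(v)+b(0)+b(v)}{d+2}+\xi(v).$$

Multiply by $\phi(v)^2$ and sum over $v\ne0$. The self-duality (5) gives $d\sum_{v\ne0}\phi(v)^2a_v\psi(v)=\sum_w\phi(w)^2b(w)$. Since $\sum_{v\ne0}\phi(v)^2=d-1$ and $\phi(0)=1$, this proves (12).

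(iii) The left side equals $\mathbb E\operatorname{Tr}(\psi A[hY])$, which is at most $\mathbb E\|J\|_\infty+\mathbb E\|H\|_F$. Now use (i). □

Thus one outcome moves $A$ by essentially at most $\mu^2\Lambda$, and raises $\Lambda$ by essentially at most $2\lambda_{\max}(A)$. It remains to show that these jumps do not accumulate.

## 4 Freezing the likelihood

This section proves Theorem 1.1. All bounds are uniform in the protocol's random seed, so we fix the seed. Let $\mathbb P_0$ be the law of the outcomes $\psi_1,\dots,\psi_m$ on input $I/d$. Write $\mathbb E_0$ for its expectation and $\mathbb E^{(j)}$ for its conditional expectation given the outcomes before time $j$. Put $Y_j=\operatorname{Tr}(\Delta\psi_j)$. The true joint law $\mathbb P$ of $U$ and the transcript has density $\prod_j(1+Y_j)$ with respect to the product of the uniform law and $\mathbb P_0$.

Put $\Gamma=(1-2\mu^2)^{-1}+\eta$. For $0<\epsilon\le\eta/8$ define

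$$R_1=\mu^2\Gamma+\epsilon,\quad t_1=(1+4\epsilon)R_1,\qquad R_2=t_1+2\epsilon,\quad t_2=(1+4\epsilon)R_2.$$

Since $1+2\mu^2\Gamma=\Gamma-\eta(1-2\mu^2)$, we can fix $\epsilon$, depending only on $\mu_1$ and $\eta$, so that

$$1+2t_2+4\epsilon\le\Gamma. \tag{13}$$

For each $U$ we stop updating the likelihood just before it exceeds an information budget $K=(\epsilon/2)\ln d$. Define

$$\chi_j=\mathbb E^{(j)}Y_j^2,\qquad \iota_j=\mathbf 1[\chi_1+\dots+\chi_j\le K],\qquad h_j=\prod_{i\le j}(1+\iota_iY_i),\qquad \ell_j=\iota_jh_{j-1}.$$

Set $\iota_0=1$ and $\iota_{m+1}=\iota_m$. As functions of $U$, both $\chi_j$ and $\iota_j$ are determined before outcome $j$. For each $U$, the sequence $h_j$ is a nonnegative $\mathbb P_0$-martingale with $h_0=1$ and $h_j-h_{j-1}=\ell_jY_j$. The frozen mass is

$$F_j=\langle(1-\iota_{j+1})h_j\rangle=\sum_{i=0}^j\langle(\iota_i-\iota_{i+1})h_i\rangle.$$

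Let $\tau$ be the first $j\in\{0,\dots,m\}$ at which one of the following conditions fails, with $\tau=\infty$ if none does.

- (C1) $\|h_j\|^2\le d^\epsilon$.
- (C2) $\Lambda[h_j]\le\Gamma$.
- (C3) $\lambda_{\max}(A[h_j])\le t_1+\epsilon$.
- (C4) $|\langle h_j\rangle-1|\le\epsilon$.
- (C5) $F_j\le\epsilon$.

Then $\tau$ is a stopping time of the transcript alone.

**Lemma 4.1 (Stability).** *If $\kappa\le1$ is small enough and $n$ is large enough, in terms of $\mu_1$ and $\eta$, then $\mathbb P_0(\tau<\infty)\le\eta/2$.*

*Proof.* Call an event *rare* if its $\mathbb P_0$-probability is $O(d^{-\epsilon/2})$, with a constant depending only on $\mu_1$ and $\eta$.

*Second moment.* For each $U$, the sequence $h_j^2/\prod_{i\le j}(1+\iota_i\chi_i)$ is a martingale, and $\sum_i\iota_i\chi_i\le K$. Thus $\mathbb E_0\|h_m\|^2\le e^K=d^{\epsilon/2}$. By Doob's inequality for the submartingale $\|h_j\|^2$, a failure of (C1) at any time is rare.

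*Stopped increments.* Let $1\le j\le\min\{\tau,m\}$. Since $0\le\ell_j\le h_{j-1}$, we have $\|\ell_j\|^2\le d^\epsilon$ and $\Lambda[\ell_j]\le\Gamma$. Since $\Delta\succeq-I$, we also have

$$A[\ell_j]\preceq A[h_{j-1}]+F_{j-1}I\preceq R_2I.$$

Apply Lemma 3.3 at time $j$ with $h=\ell_j$. Let $\mathbf J_j$, $\mathbf H_j$, $\mathbf b_j(w)$ and $\boldsymbol\xi_j(v)$ be the sums of the resulting variables up to time $\min\{j,\tau\}$. These are martingales. Since $m\mu^2\le n$, for large $n$ each second-moment bound in Lemma 3.3 sums over time to at most

$$25m\mu^2d^{\epsilon-1}\le\nu:=d^{2\epsilon-1}.$$

By Doob's inequality, outside a rare event we have, for all $j$,

$$\|\mathbf H_j\|_F\le\epsilon,\qquad|\mathbf b_j(0)|\le\epsilon,\qquad d\sum_{v\ne0}\boldsymbol\xi_j(v)^2\le\epsilon^2. \tag{14}$$

*The large jumps.* As $\epsilon\le1/8$, we have $\nu^{1+4\epsilon}\le d^{-1-\epsilon}$. The increments of $\mathbf J$ have norm at most $R_1$. Proposition 2.2 therefore gives

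$$\mathbb P_0\big(\max_j\lambda_{\max}(\mathbf J_j)\ge t_1\big)\le d\,(e\nu/\epsilon^2)^{1+4\epsilon}=O(d^{-\epsilon}). \tag{15}$$

The increments of $\mathbf b(w)$ are at most $R_2$. The scalar case of Proposition 2.2 gives, for each $w$,

$$\mathbb E_0\max_j(\mathbf b_j(w)-t_2)_+\le\int_{t_2}^\infty(e\nu/\epsilon^2)^{t/R_2}\,dt=O(d^{-1-\epsilon}).$$

There are $d^2$ labels. By Markov's inequality, outside a rare event,

$$\frac1d\sum_w\max_j(\mathbf b_j(w)-t_2)_+\le\epsilon. \tag{16}$$

Exclude all the rare events above, and let $j\le\min\{\tau,m\}$. Then $A[h_j]=\mathbf J_j+\mathbf H_j$ and $\langle h_j\rangle=1+\mathbf b_j(0)$, so (C3) and (C4) hold.

For (C2), sum (12) over time, starting from the value $(d-1)/(d+1)$ at $h_0=1$. We have $\phi(w)^2\le1$, $\sum_w\phi(w)^2=d$, and hence $\sum_w\phi(w)^4\le d$. By (14), (16) and Cauchy–Schwarz,

$$\Lambda[h_j]\le1+2(t_2+\epsilon)+\epsilon+\epsilon\le\Gamma,$$

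where the last step is (13). So, outside a rare event, (C1)–(C4) hold up to *and including* time $\min\{\tau,m\}$.

*Frozen mass.* Let $e_i$ be the indicator that (C1) and (C2) hold at all times $0,\dots,i$. By the definition of the budget,

$$\sum_{i=0}^{m-1}e_i(\iota_i-\iota_{i+1})\le\frac1K\sum_{i=0}^{m-1}e_i\chi_{i+1}.$$

Multiply by $h_m$ and average over $U$ and $\mathbb P_0$. In the $i$-th term on either side, the martingale property replaces $h_m$ by $h_i$. For large $n$, Lemma 3.3(iii) gives $e_i\langle h_i\chi_{i+1}\rangle\le\mu^2(\Gamma+1)$. Thus $F^*=\sum_{i<m}e_i\langle(\iota_i-\iota_{i+1})h_i\rangle$ satisfies

$$\mathbb P_0(F^*>\epsilon)\le\frac{m\mu^2(\Gamma+1)}{\epsilon K}\le\frac{3\kappa(\Gamma+1)}{\epsilon^2}.$$

Choose $\kappa$ so that this is at most $\eta/4$ for all $\mu\le\mu_1$. Outside the rare events, $F_{\min\{\tau,m\}}\le F^*$. If also $F^*\le\epsilon$, all five conditions hold at time $\min\{\tau,m\}$, which forces $\tau=\infty$. For large $n$ the rare events have total probability at most $\eta/4$. □

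*Proof of Theorem 1.1.* Let $\mathcal G=\{\tau=\infty,\ \iota_m=1\}$. On $\mathcal G$, the true density of $\mathbb P$ equals $h_m$. When $\tau=\infty$,

$$\langle\iota_mh_m\rangle=\langle h_m\rangle-F_m\ge1-2\epsilon.$$

Hence $\mathbb P(\mathcal G)\ge(1-\eta/2)(1-2\epsilon)\ge1-3\eta/4$. For a frame computed from the transcript,

$$\mathbb E[\mathbf 1_{\mathcal G}N(L)]\le\mathbb E_0\big[\mathbf 1_{\tau=\infty}\Lambda[h_m]\big]\le\Gamma.$$

This is (a).

The transcript's marginal density with respect to $\mathbb P_0$ is at least $\langle\iota_mh_m\rangle$. The total variation distance is therefore at most $\eta/2+2\epsilon$, which gives (b).

When $\tau=\infty$, Cauchy–Schwarz gives $\langle\sigma_vh_m\rangle\le d^{(\epsilon-1)/2}\le\eta/4$ for every $v\ne0$. Adding $\mathbb P(\mathcal G^c)$ gives (c). □

## 5 The optimal walk and the code background

### 5.1 White noise

*Proof of Theorem 1.2.* Suppose $\mu<1/\sqrt2$. For every $\eta$, a protocol using $o(n)$ copies eventually falls under Theorem 1.1, and then

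$$\mathbb E\min\{N(L),T\}\le(1-2\mu^2)^{-1}+\eta+T\eta.$$

Letting $\eta\to0$ at fixed $T$ proves the upper bound.

For the lower bound we describe the walk of [2] in terms of labels. Measure two copies separately in the current frame $L$. The product of the two outcomes is a character of $L$, equal to $\omega(a,\cdot)$ for a unique class $a$ modulo $L$. If this class is zero, stay at $L$. Otherwise the hyperplane $L\cap a^\perp$ lies in exactly two other Lagrangians, and we move to one of them uniformly.

Let $X=|S\cap L|$, and let $X'$ be its next value. Consecutive frames share a hyperplane, so $X/2\le X'\le2X$. With probability $\mu^2$ both copies are the target, and $a$ is uniform in $(S+L)/L$, a space of size $d/X$. Otherwise $a$ is uniform among all $d$ classes. Thus

$$\mathbb P(a\in S+L)=\mu^2+(1-\mu^2)/X,\qquad\mathbb P(a\in L)\le X/d.$$

If $a\in(S+L)\setminus L$, choose its representative in $S$. Then $S\cap L\subseteq L\cap a^\perp$, and one of the two new Lagrangians contains $a$. So in this case $X'$ has mean at least $3X/2$. Combining the cases,

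$$\mathbb E[X'\mid S,L]\ge(\tfrac12+\mu^2)X+1-\mu^2-\frac{X^2}{2d}. \tag{17}$$

Start at a fixed frame. The counts in Lemma 3.1 give $\mathbb E(X_0-1)=(d-1)/(d+1)$ and $\mathbb E(X_0-1)(X_0-2)\le2$. Hence $\mathbb EX_t^2\le6\cdot4^t$, uniformly in $n$. For fixed $t$, the last term of (17) therefore vanishes in mean as $n\to\infty$, and the cutoff $T$ changes the mean by at most $6\cdot4^t/T$. It follows that $\mathcal M(\mu)\ge u_t$ for every $t$, where

$$u_0=1,\qquad u_{t+1}=(\tfrac12+\mu^2)u_t+\tfrac12.$$

This sequence tends to $1/(1-2\mu^2)$ if $\mu^2<1/2$, and to infinity otherwise. □

### 5.2 Code backgrounds

*Proof of Corollary 1.4.* Run the protocol instead on scrambled white noise of weight $\mu=c$, and keep the notation of Section 4. Given $U$, draw $C$ uniformly among the subspaces of $S$ of codimension $g$, independently of the transcript. The pair $(s_0,C)$ then has the same law as in the scrambled model (3). We show that the two models give close joint laws for this pair and the transcript.

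Put $Z_j=\sum_{v\in C\setminus0}\operatorname{Tr}(G_v\psi_j)$. Outcome $j$ has density $1+Y_j+(1-c)Z_j$ under (3), and density $1+Y_j\ge1-c$ under white noise. The conditional $\chi^2$-divergence of the first law from the second is therefore

$$\zeta_j=\mathbb E^{(j)}\frac{(1-c)^2Z_j^2}{1+Y_j}\le\mathbb E^{(j)}Z_j^2.$$

A nonzero label of $S$ lies in $C$ with probability $\pi_1\le2^{-g}$. Two distinct such labels both lie in $C$ with probability $\pi_2\le\pi_1$. Hence, for a fixed outcome,

$$\mathbb E_CZ_j^2=(\pi_1-\pi_2)\sum_{v\in S\setminus0}\psi_j(v)^2+\pi_2Y_j^2/c^2.$$

The event $\mathcal G$ implies $\{j\le\tau,\ \iota_j=1\}$. The latter event is determined by $U$ and the first $j-1$ outcomes, and on it their density is $\ell_j$. By (C1), (C2) and Lemma 3.3(iii),

$$\mathbb E[\mathbf 1_{\mathcal G}\zeta_j]\le2^{-g}(2\Gamma+1).$$

Since $m\le\kappa2^g$, for small enough $\kappa$ we get $\mathbb P(\sum_j\zeta_j>\eta^2)\le2\eta$.

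Now freeze the likelihood ratio of (3) against white noise just before $\sum\zeta_j$ exceeds $\eta^2$. As in the first step of Lemma 4.1, the frozen ratio $\tilde h$ has mean one and variance at most $e^{\eta^2}-1\le2\eta^2$. It equals the true ratio except with white-noise probability $2\eta$. The total variation distance between the joint laws is thus at most $\mathbb E(1-\tilde h)_++2\eta\le3\eta$.

By (2), Markov's inequality and a union bound, the probability in the corollary is at most $4\eta+M\Gamma/(2^k-1)$. Replace $\eta$ by $\eta/4$. □

## 6 Matching copy bounds

This section proves Theorem 1.3. Write $\mu=\mu_0$.

### 6.1 Lower bounds

Use scrambled white noise of weight $\mu$. By concavity, each such state has entropy at least $(1-\mu)n$ bits. So $m$ copies have Holevo information at most $m\mu n$. There are at least $2^{n^2/2}$ stabilizer states, and Fano's inequality gives $m\mu n\ge n^2/3-1$. This proves the collective bound $\Omega(n/\mu)$. It also proves the single-copy bound when $\mu>1/2$.

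For $\mu\le1/2$, a learner that identifies the target can output a nonzero label of $S$. Theorem 1.1(c), with $\mu_1=\eta=1/2$, shows that it needs more than $\kappa n/\mu^2$ copies.

### 6.2 Filtering

We use the conditioning facts of [1, Lemma 2.1]. The floor gives $p_0=d^{-1}\sum_{v\in S}f(v)\ge\mu$. For a subspace $D\le S$ with known target signs, put

$$P_D=|D|^{-1}\sum_{u\in D}G_u,\qquad q_D=\operatorname{Tr}(\rho P_D),\qquad w_D=q_D-p_0.$$

Thus $w_D$ is the wrong mass that passes the filter. Expanding $P_D$ shows that

$$\operatorname{Tr}(\rho P_DG_v)\ge\mu\quad(v\in S),\qquad\operatorname{Tr}(\rho P_DW_v)=0\quad(v\notin S). \tag{18}$$

It suffices to find $D$ with $w_D\le q_D/10$. The filtered state then has target weight at least $0.9$. Distinct stabilizer states have squared overlap at most $1/2$, so every other stabilizer state has fidelity at most $0.55$ with it. Proposition 2.3 therefore returns exactly the target. Each filtered copy costs $1/q_D\le1/\mu$ originals on average. Capping the total by Markov's inequality, this final stage uses $O(n/\mu)$ originals and fails with probability at most $0.1$.

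### 6.3 Single copies

We follow the filtering scheme of [1], with exhaustive search in place of the parity solver and with geometrically decreasing sample sizes. Let $D_0=0$ and $\theta_t=300(0.9)^t$, and let $C_0$ be a large absolute constant. Stage $t=0,1,\dots$ proceeds as follows.

1. Abort if $\theta_t<\mu/30$. Otherwise choose a uniform Lagrangian $L_t\supseteq D_t$, and measure $m_t=\lceil C_0\theta_t(n+t)/\mu^2\rceil$ originals in that frame.
2. If at least a fraction $15\theta_t$ of the outcomes passes $P_{D_t}$, go to the final stage with $D=D_t$.
3. Otherwise estimate $\operatorname{Tr}(\rho P_{D_t}W_v)$ for all $v\in L_t$ from the same outcomes. Let $D_{t+1}$ consist of the labels whose estimates have modulus at least $\mu/2$, with the estimated signs. Abort if these do not form a signed stabilizer group.

There are $O(\log(2/\mu))$ stages, and $\sum_tm_t=O(n/\mu^2)$.

In every executed stage $\theta_t\ge\mu/30$, so $m_t\theta_t\ge C_0(n+t)/900$. By Chernoff's bound, except with probability $e^{-\Omega(C_0(n+t))}$, step 2 stops if $q_{D_t}\ge20\theta_t$ and does not stop if $q_{D_t}\le10\theta_t$.

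Suppose $q_{D_t}\le20\theta_t$. Each observable in step 3 is bounded by one and has second moment $q_{D_t}$. By Bernstein's inequality, all $2^n$ estimates are within $\mu/3$, except with probability $2^{n+1}e^{-\Omega(C_0(n+t))}$. For large $C_0$, all these error probabilities sum to at most $0.05$. In the absence of errors, (18) shows that step 3 gives $D_{t+1}=S\cap L_t$ with the correct signs.

Consider the ideal chain $D_{t+1}=S\cap L_t$, continued indefinitely. If $D_t\ne S$, then $L_t/D_t$ is transverse to $S/D_t$ with probability

$$\prod_{j=1}^{n-\dim D_t}(1+2^{-j})^{-1}\le\frac23,$$

by the standard count of Lagrangians (see [1, (6)]). Otherwise a uniform nonzero element of their intersection is, by symmetry, uniform among the nonzero elements of $S/D_t$. Such an element rejects any given surviving wrong eigenstate with probability at least $1/2$. Since $w_S=0$, it follows that $\mathbb Ew_{D_t}\le(5/6)^t$. Therefore

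$$\mathbb P(w_{D_t}>\theta_t\text{ for some }t)\le\frac1{300}\sum_{t\ge0}(25/27)^t<0.05.$$

The first $t$ with $\theta_t\le\mu/20$ still has $\theta_t>\mu/30$, and there $q_{D_t}\ge\mu\ge20\theta_t$. So, outside the error events, the procedure reaches the final stage without aborting. It does so with $q_D\ge10\theta_t\ge10w_D$. The total failure probability is at most $0.2$. This proves Theorem 1.3(a).

### 6.4 Two copies

A Bell measurement of two copies of $|s_0\rangle$ returns a uniform label in a fixed coset of $S$ [3]. A pair of input copies equals this target pair with probability $p_0^2\ge\mu^2$. Put $k=\lceil\log_2(200/\mu)\rceil$, and take $M=O(k/\mu^2)$ Bell samples. With probability at least $0.95$, at least $k+1$ of them come from target pairs. The pairwise differences of the samples then include $k$ independent uniform elements of $S$.

The Bell basis diagonalizes every $W_v\otimes W_v$, as used in [16]. The mean of this operator is at least $\mu^2$ for $v\in S$ and is zero otherwise. By Hoeffding's inequality, $O(\mu^{-4}\log M)$ fresh Bell samples decide which of the at most $M^2$ differences lie in $S$. Those differences commute, so $O(\mu^{-2}\log M)$ single copies determine all their signs. Choose the constants so that these two steps fail with total probability at most $0.05$.

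Let $D$ be the span of the accepted differences. Each wrong eigenstate passes the $k$ uniform constraints with probability $2^{-k}$. By Markov's inequality, $w_D\le\mu/10\le q_D/10$ except with probability $0.05$. The final stage now applies. The total failure probability is at most $0.25$, the copy count is $O(n/\mu+\mu^{-4}\log(2/\mu))$, and every step takes time polynomial in $n$ and $1/\mu$. This proves Theorem 1.3(b). □

## 7 Scope

The lower bounds count copies. They do not rule out a polynomial-time single-copy learner that uses order $n/\mu^2$ copies or more, and the learner of Section 6.3 takes exponential classical time. Theorem 1.3 is a worst-case statement over inputs with a given floor. Theorem 1.1 applies to each noise distribution with the stated ceiling, and its constants are not uniform as $\mu_1\uparrow1/\sqrt2$.

Theorem 1.2 locates the threshold for the mean number of visible stabilizers. A divergent mean need not make a typical run succeed. Below $1/\sqrt2$, no protocol using $o(n)$ copies reaches unbounded visibility with probability bounded away from zero. Above $\sqrt{2/3}$, the walk of [2] drifts toward the target. We do not determine the best typical behaviour between these two values.

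All claims rest on the proofs above and the cited results. No numerical computation is used.

## References

[1] S. Schubr, *Single-copy learning of stabilizers with correlated diagonal noise*, Luminary Oddities, archive edition 3 (November 26, 2026).

[2] L. Bittel, J. Eisert, W. Gong, A. A. Mele and L. Schatzki, *Adaptivity is all you need: Optimal stabilizer learning using just single-copy measurements*, arXiv:2610.02031 (2026).

[3] A. Montanaro, *Learning stabilizer states by Bell sampling*, arXiv:1707.04012 (2017).

[4] S. Arunachalam, S. Bravyi, A. Dutt and T. J. Yoder, *Optimal algorithms for learning quantum phase states*, TQC 2023, LIPIcs **266**, 3:1–3:24.

[5] S. Arunachalam and L. Schatzki, *Optimal stabilizer testing and learning with limited quantum memory*, arXiv:2607.02444 (2026).

[6] S. Schubr, *Sharp noise transitions for an adaptive single-copy stabilizer-learning process*, Luminary Research Archive, edition 4 (2026).

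[7] M. Hinsche and J. Helsen, *Single-copy stabilizer testing*, STOC 2025, 439–450.

[8] G. Cho and D. Kim, *Single-copy stabilizer learning: average case and worst case*, arXiv:2604.24099 (2026).

[9] L. Tang and T. Steckmann, *Learning noise-robust stabilizer structure via Bell sampling*, arXiv:2610.03307 (2026).

[10] A. L. Zabokritskiy (Yohananov), *Stabilizer learning under global depolarizing noise with polynomial copies and $2^t$ time*, arXiv:2611.03324 (2026).

[11] S. Bubeck, S. Chen and J. Li, *Entanglement is necessary for optimal quantum property testing*, FOCS 2020.

[12] S. Chen, B. Huang, J. Li and A. Liu, *Tight bounds for quantum state certification with incoherent measurements*, FOCS 2022. arXiv:2204.07155.

[13] R. Raz, *A time-space lower bound for a large class of learning problems*, FOCS 2017.

[14] D. Gross, S. Nezami and M. Walter, *Schur–Weyl duality for the Clifford group with applications: Property testing, a robust Hudson theorem, and de Finetti representations*, Communications in Mathematical Physics **385** (2021), 1325–1393.

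[15] S. Chen, W. Gong, Q. Ye and Z. Zhang, *Stabilizer bootstrapping: A recipe for efficient agnostic tomography and magic estimation*, STOC 2025, 429–438.

[16] H.-Y. Huang, R. Kueng and J. Preskill, *Information-theoretic bounds on quantum advantage in machine learning*, Physical Review Letters **126** (2021), 190505.

[17] J. A. Tropp, *Freedman's inequality for matrix martingales*, Electronic Communications in Probability **16** (2011), 262–270.
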